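# Stratified Bounds on "Probabilities of Causation" from a Single Subject

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Kuroki and Cai (2006) that stratifying on covariates yields valid bounds on the probabilities of causation, and that these bounds lie within those of Tian and Pearl (2000). For a population consisting of one subject, the lower and upper Tian-Pearl formulas both equal the true value. Hence the whole theorem, including the Tian-Pearl bounds themselves, follows from the fact that a maximum of averages is at most the average of the maxima. In addition, we read off from the proof the sharpness of the bounds and the identification formulas under no-prevention.

## 1 Introduction

Courts and health agencies often have to judge whether an outcome would have occurred without an exposure. The probability of necessity ($PN$) and the probability of necessity and sufficiency ($PNS$) express such judgments numerically (Pearl, 2000). They involve two potential outcomes of the same subject, so data generally determine only a range for them.

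Tian and Pearl (2000) found this range for combined experimental and observational data by linear programming. Kuroki and Cai (2006) narrowed it by using covariates. They bounded $PN$ in each stratum through one decomposition of counterfactual probabilities and $PNS$ through four more, and then averaged over the strata. Mueller et al. (2022) and Deja (2026) give short proofs of the stratified bounds, but take the Tian-Pearl bounds within a stratum as known.

The simplest self-contained route that we know is that of Dawid and Senn (2023), written for $PNS$. It solves for the distribution of each potential outcome among the exposed and among the unexposed, applies the Fréchet bounds in each group, and adds the results. To reach the theorem of Kuroki and Cai, one then converts these sums to the Tian-Pearl form, averages over the strata, and uses convexity to compare the average with the unstratified bounds. Shu and Li (2026) also use Fréchet bounds within exposure groups, for multivalued variables. Demuru et al. (2026) use Fréchet bounds followed by convexity when there is no confounding within strata.

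The aim of this paper is to show that the final convexity step can do all the work. Convexity says that splitting a population never widens the interval given by the formulas. If we split it all the way down to single subjects, substitution shows that the interval shrinks to the true value. Every coarser interval therefore contains that value. No bound has to be established within a stratum beforehand, and no counterfactual distribution has to be solved for.

The ingredients are familiar. The comparison by convexity appears in the works above, and proving probability inequalities through indicator variables is classical. Dawid and Senn (2023, Remark 2) deduce from their bounds that the interval collapses when a covariate predicts a potential outcome perfectly. Our contribution is to check the collapse first and derive the bounds from it. The results themselves are known.

Section 2 fixes notation. Section 3.1 contains the theorem and its entire proof, and Sections 3.2 and 3.3 give consequences. Section 4 is a numerical illustration, and Section 5 concludes. The Appendix treats the separate variance comparison of Kuroki and Cai.

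## 2 Preliminary

Let the exposure $X$ take the values $x=1$ and $x'=0$, and let the outcome $Y$ take the values $y=1$ and $y'=0$. Each subject has potential outcomes $Y_x$ and $Y_{x'}$. We write $y_x$ for the event $Y_x=y$, and similarly for the other events. We assume $P(x,y)>0$ and consistency:

$$Y=Y_x \text{ if } X=x, \qquad Y=Y_{x'} \text{ if } X=x'. \tag{1}$$

The probabilities of causation are $PN=P(y'_{x'}\mid x,y)$ and $PNS=P(y_x,y'_{x'})$. The probability of sufficiency is $PN$ with $(x,y)$ and $(x',y')$ interchanged, so it needs no separate treatment.

Let $S$ be any discrete set of observed variables, and let $s$ range over its values of positive probability. For a finite list of numbers, $\max$ and $\min$ denote its largest and smallest entries. Expectations of lists are taken entry by entry.

## 3 Stratified bounds based on a single subject

### 3.1 Formulation and proof

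The bounds are built from four lists:

$$
\begin{aligned}
\ell_{PN}&=\big(0,\;\; P(y'_{x'})-P(y')\big),\\
u_{PN}&=\big(P(x,y),\;\; P(y'_{x'})-P(x',y')\big),\\
\ell_{PNS}&=\big(0,\;\; P(y_x)-P(y),\;\; P(y'_{x'})-P(y'),\;\; P(y_x)-P(y_{x'})\big),\\
u_{PNS}&=\big(P(y_x),\;\; P(y'_{x'}),\;\; P(x,y)+P(x',y'),\\
&\qquad P(y_x)-P(y_{x'})+P(x',y)+P(x,y')\big).
\end{aligned}
$$

We write $\ell_{PN}(s)$, and so on, when every probability is conditional on $S=s$.

**Theorem (Kuroki and Cai, 2006).** *Under (1),*

$$\max \ell\;\le\;\sum_s P(s)\max \ell(s)\;\le\;\theta\;\le\;\sum_s P(s)\min u(s)\;\le\;\min u \tag{2}$$

*holds both for $(\ell,\theta,u)=(\ell_{PN},\,P(x,y)\,PN,\,u_{PN})$ and for $(\ell,\theta,u)=(\ell_{PNS},\,PNS,\,u_{PNS})$.*

The inner inequalities are their bounds (8), multiplied by $P(x,y)$, and (9). The two ends are the Tian-Pearl bounds.

**Proof.** Put $A=Y_x$, $B=1-Y_{x'}$ and $D=A+B-1$. Then $P(x,y)\,PN=E(XAB)$ and $PNS=E(AB)$. Since $A$ and $B$ are $0$ or $1$,

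$$\max(0,D)=AB=\min(A,B). \tag{3}$$

In $\ell$ and $u$, replace each probability by the indicator of its event. This gives random lists $L$ and $U$ with means $\ell,u$ and conditional means $\ell(s),u(s)$. Substituting (1) gives Table 1.

**Table 1: The lists for a single subject**

| | | exposed ($Y=A$) | unexposed ($Y=1-B$) |
|---|---|---|---|
| $PN$ | $L$ | $(0,D)$ | $(0,0)$ |
| | $U$ | $(A,B)$ | $(0,0)$ |
| $PNS$ | $L$ | $(0,0,D,D)$ | $(0,D,0,D)$ |
| | $U$ | $(A,B,A,B)$ | $(A,B,B,A)$ |

By (3), $\max L$ and $\min U$ both equal $XAB$ for $PN$, and both equal $AB$ for $PNS$. A maximum of averages is at most the average of the maxima, and the reverse holds for minima. Applying this across the strata and within them gives

$$\max E(L)\le E\{\max E(L\mid S)\}\le E(\max L)=\theta, \tag{4}$$

$$\min E(U)\ge E\{\min E(U\mid S)\}\ge E(\min U)=\theta. \tag{5}$$

This is (2). ∎

Applying the theorem to the distribution $P(\cdot\mid s)$ gives the bounds on the conditional $PN$ and $PNS$ in a stratum. Inequalities (4) and (5) also hold as written for continuous $S$.

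### 3.2 Properties of the bounds

**The role of $S$.** The proof makes no assumption on how $S$ is related to $X$ and $Y$. It therefore covers all the cases listed by Kuroki and Cai, including confounders, instruments and intermediate variables. To compute the bounds one must know $P(y_x\mid s)$ and $P(y_{x'}\mid s)$, which an experiment need not supply when $X$ affects $S$ (Mueller et al., 2022).

**Strict improvement.** Let entry $j$ be maximal in $\ell$. The gain in the lower bound is

$$\sum_s P(s)\{\max\ell(s)-\ell_j(s)\},$$

a sum of nonnegative terms. Thus the gain is zero exactly when one entry is maximal in every stratum. The same holds for the upper bound with minimal entries. This is the criterion of Deja (2026, Proposition 2).

**Sharpness.** Table 1 also shows that the usual Fréchet couplings attain the stratified bounds when nothing beyond (1) is assumed. Take any distribution compatible with the data $P(X,Y,S)$, $P(y_x\mid s)$ and $P(y_{x'}\mid s)$. Put $a=E(A\mid X,S)$ and $b=E(B\mid X,S)$, and let $R$ be uniform on $(0,1)$ and independent of $(X,S)$. Replace $(A,B)$ by

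$$\big(1\{R\le a\},\,1\{R>1-b\}\big)\qquad\text{or}\qquad\big(1\{R\le a\},\,1\{R\le b\}\big),$$

and define $Y$ by (1). The distributions of $(X,S,A)$ and $(X,S,B)$ are unchanged, and hence so are the data.

Fix the values of $X$ and $S$. In the first construction, the two intervals for $R$ are disjoint or cover $(0,1)$, so one of $0$ and $D$ is maximal for all these subjects. In the second, the intervals are nested, so one of $A$ and $B$ is minimal for all of them.

The $PNS$ rows of Table 1 contain every pairing of a choice for the exposed with a choice for the unexposed. The $PN$ rows contain both choices for the exposed and vanish for the unexposed. In each stratum, therefore, a single entry is extremal for all subjects. The second inequality of (4) is thus an equality in the first construction, and that of (5) is an equality in the second. Mixtures of the two distributions give all intermediate values.

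### 3.3 Identification under no-prevention

Suppose that $P(y'_x,y_{x'})=0$, that is, $D\ge0$ almost surely. By Table 1, the last entry of $L$ is then maximal, so $\theta$ is its mean.

Suppose also that $X$ is independent of $(Y_x,Y_{x'})$ given $S$, with $0<P(x\mid s)<1$ (Rosenbaum and Rubin, 1983). Computing that mean by strata gives formulas (10) and (11) of Kuroki and Cai:

$$PN=\sum_s\frac{P(y'\mid x',s)-P(y'\mid s)}{P(x,y)}\,P(s), \tag{6}$$

$$PNS=\sum_s\{P(y\mid x,s)-P(y\mid x',s)\}\,P(s). \tag{7}$$

For the estimators of (6) and (7), they also compare the asymptotic variance expressions obtained with covariate sets $S$, $T$ and $\{S,T\}$:

1. If $Y\perp\!\!\!\perp T\mid\{X,S\}$, the variance with $S$ is at most that with $\{S,T\}$.
2. If $X\perp\!\!\!\perp S\mid T$, the variance with $\{S,T\}$ is at most that with $T$.

The Appendix proves these comparisons for $PN$ and $PNS$ together.

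## 4 Example

Kuroki and Cai analyze data on receptor level and survival in 192 breast cancer patients (Newman, 2001), assuming no confounding given the stage at diagnosis. Table 2 shows the lists $u_{PNS}(s)$ for these data, with the minimum of each row in bold.

**Table 2: The upper list for $PNS$**

| | patients | entry 1 | entry 2 | entry 3 | entry 4 |
|---|---|---|---|---|---|
| stage 1 | 67 | **0.091** | 0.833 | 0.224 | 0.700 |
| stage 2 | 96 | **0.230** | 0.591 | 0.313 | 0.508 |
| stage 3 | 29 | 0.600 | **0.143** | 0.379 | 0.364 |
| weighted mean | 192 | **0.237** | 0.608 | 0.292 | 0.553 |

The minimum of the means is the Tian-Pearl bound, $0.237$. The mean of the three minima is the stratified bound, $0.168$. The improvement is strict because the minimum moves to another entry at stage 3. If we could fill in one row for each patient from that patient's potential outcomes, the mean of the minima would be $PNS$ itself.

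## 5 Conclusion

A Tian-Pearl bound, its stratified version and the probability being bounded are the same expression evaluated at three levels: the population, the stratum and the subject. We verified the last level by substitution and ordered the three by exchanging an average with a maximum or minimum. This proves validity and improvement together, for both $PN$ and $PNS$, from consistency alone.

## Appendix

For a finite-valued covariate set $Z$ and $w\in\{x,x'\}$, put

$$e(Z)=P(x\mid Z)\in(0,1),\qquad p_w(Z)=P(y\mid w,Z),\qquad v(p)=p(1-p).$$

We take the variance expressions of Kuroki and Cai (2006, Section 3.3) as the objects to be compared. For sample size $N$, both have the form

$$\frac1N\sum_{w}E\big\{v(p_w(Z))\,h_w(e(Z))\big\}. \tag{8}$$

For $PN$,

$$h_x(e)=\frac{c^2e}{P(x,y)^2},\qquad h_{x'}(e)=\frac{e^2}{(1-e)P(x,y)^2},$$

where $c=E\{e(Z)p_{x'}(Z)\}/P(x,y)$ is one minus the right side of (6) computed with $Z$. For $PNS$, $h_x(e)=1/e$ and $h_{x'}(e)=1/(1-e)$. Each $h_w$ is nonnegative and convex, and $v$ is nonnegative and concave.

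If $Y\perp\!\!\!\perp T\mid\{X,S\}$, then $p_w(S,T)=p_w(S)$, while $E\{e(S,T)\mid S\}=e(S)$. Thus $c$ is the same for $S$ and $\{S,T\}$. Jensen's inequality for $h_w$ in (8), conditional on $S$, gives comparison 1.

If $X\perp\!\!\!\perp S\mid T$, then $e(S,T)=e(T)$ and $E\{p_w(S,T)\mid T\}=p_w(T)$. Thus $c$ is the same for $T$ and $\{S,T\}$. Jensen's inequality for $v$ in (8), conditional on $T$, gives comparison 2. ∎

This condenses the argument in the appendix of Kuroki and Cai. Rotnitzky and Smucler (2020) give the corresponding comparisons for average treatment effects.
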